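# Near-Optimal Stabilizability Ellipsoids for Quadratic-Bilinear Systems using Finitely Many LMIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear matrix inequality (LMI) conditions for the local stabilization of quadratic-bilinear (QB) systems, such as the one derived from Petersen's Lemma, can be arbitrarily conservative. We give LMI conditions whose conservatism relative to the best quadratic Lyapunov function is chosen by the designer. Fix bounds on the decay rate and on the extent of the ellipsoid, summarized by a dimensionless number $\kappa$, and let $d$ count the inputs and outputs of the nonlinearity. Among all linear gains and ellipsoids within these bounds, the optimum is found up to a dilation factor $1+\delta$ by solving $\kappa^{O(d^2\log^2(1/\delta))}$ LMI problems of polynomial size. For given $d$ and $\kappa$, this number does not depend on the state dimension, and $d$ can be replaced by a numerical rank. A second family of LMIs competes with all feedback laws that obey a given input bound, at a prescribed loss in decay rate. For large $\kappa$, the exponent $d^2$ is necessary for any covering of the certificates by convex sets in the usual synthesis variables. For unbounded $d$, constrained trace maximization is NP-hard to approximate.

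**Key words:** Region of Stabilizability; Quadratic-Bilinear Systems; Global Optimization; Linear Matrix Inequality

## 1 Introduction

Quadratic-bilinear (QB) models describe fluid flows, chemical reactions and interacting populations, and they are the first correction to the linearization of a smooth input-affine system. Stabilization of such a model is usually local. One therefore seeks a controller together with a large ellipsoid on which a quadratic Lyapunov function decreases. This joint problem is not convex.

Established methods obtain convexity by fixing part of the certificate or by over-bounding the nonlinearity. The Lyapunov function is fixed in [1,2], and its weight is fixed in the recent work [3]. The state-dependent coefficients are treated as uncertain parameters in [4–7], while [8,9] enclose the nonlinearity in quadratic constraints. Petersen's Lemma [10] was applied to bilinear systems by Khlebnikov [11].

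The closest work to ours is that of Enayati Kafshgarkolaei and Hemati [12]. Their Theorem 1 treats general QB systems with one LMI and one scalar parameter. Their condition is only sufficient. As far as we know, none of the methods above bounds its distance from the best choice of gain and Lyapunov function.

In this paper, we provide such a bound. Our main synthesis result (Theorem 1 in Section 3) is a finite list of LMIs in the same variables as [12]. Every solution certifies its ellipsoid after shrinking by $1+\delta$. Conversely, every linear gain and quadratic certificate that meet prescribed design bounds solve an LMI on the list. The list has length at most $\kappa^{O(d^2\log^2(1/\delta))}$, where $\kappa$ summarizes the design bounds and $d$ counts the inputs and outputs of the nonlinearity. Near-optimal synthesis and analysis within the design bounds follow (Corollary 1), as does a version for nonlinearities of full rank (Corollary 2). Theorem 2 extends the comparison to arbitrary feedback under an input bound. Theorem 3 shows that the exponent $d^2$ cannot be lowered for convex coverings of this kind. Section 4 gives two examples, one of which has an unbounded gap between [12] and the optimum.

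Global optimization by a search over a few complicating variables is known in robust control [13,14]. The Lyapunov condition studied here has no evident finite set of such variables. We show that it depends on the design only through a $d\times d$ matrix function of one scalar, and that these functions have few possible shapes. Our counting follows the piecewise Taylor technique of Kolmogorov and Tikhomirov [15], and our covering lower bound uses a midpoint argument as in [16].

Throughout, optimality refers to ellipsoids certified by quadratic Lyapunov functions, and not to the full region of stabilizability. The lists are long, and we make no claim of practical efficiency.

## 2 Background and Preliminaries

Section 2.1 fixes the system class, and Section 2.2 states the exact Lyapunov condition and two lemmas. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbb B$ for the unit ball and $\|p\|_P=(p^\top Pp)^{1/2}$. The symbol $\log$ denotes the base-2 logarithm, and $c$ denotes absolute constants.

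### 2.1 Quadratic-Bilinear Systems

For $x\in\mathbb R^n$ and $u\in\mathbb R^m$, consider
$$\dot x=Ax+Bu+H(x\otimes x)+\sum_{j=1}^mD_jxu_j,\tag{1}$$
where $H=[H_1\ \cdots\ H_n]$ satisfies $H(x\otimes y)=H(y\otimes x)$. We factor the nonlinearity as
$$\dot x=Ax+Bu+E\,\phi(Cx+Fu),\tag{2}$$
where $\phi:\mathbb R^r\to\mathbb R^q$ is homogeneous quadratic. Set
$$d=r+q,\qquad\|\phi\|=\max_{|z|=1}|\phi(z)|.$$
Every system (1) has such a factorization with $d\le 2n+m$. A linear system of any order coupled to $k$ products of linear forms has one with $d\le3k$.

Define the cubic form $\psi$ on $\mathbb R^d$ and its maximum over an ellipsoid by
$$\psi(z,w)=2w^\top\phi(z),\qquad\gamma(\Sigma)=\max_{\xi\in\Sigma^{1/2}\mathbb B}|\psi(\xi)|\quad(\Sigma\succeq0).$$
The function $\gamma$ is monotone in $\Sigma$, and $\gamma(t\Sigma)=t^{3/2}\gamma(\Sigma)$.

### 2.2 Local Stability within an Ellipsoid

For $P\succ0$ and $Y\in\mathbb R^{m\times n}$, let
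$$V(x)=x^\top P^{-1}x,\qquad\mathcal E(P)=\{x:V(x)\le1\},\qquad K=YP^{-1}.$$
We call $(P,Y)$ **valid** if $\dot V<0$ on $\mathcal E(P)\setminus\{0\}$ under $u=Kx$. The ellipsoid is then invariant and lies in the closed-loop region of attraction (ROA) [17].

Introduce the following matrices, all affine in $(P,Y)$:
$$L=-(AP+PA^\top+BY+Y^\top B^\top),\quad Z=CP+FY,\quad\Gamma=\begin{bmatrix}Z\\E^\top\end{bmatrix},\quad M_s=\frac{2L+sP}{3}.$$
Theorem 1 of [12], in the form derived in its proof, states that $(P,Y)$ is valid if, for some $\varepsilon>0$,
$$\varepsilon\sum_iH_iPH_i^\top+\varepsilon\sum_jD_jPD_j^\top+\varepsilon^{-1}(P^2+Y^\top Y)\prec L.\tag{3}$$

We work with the exact condition. For $L\succ0$, define
$$g(P,Y)=\max_{\|p\|_P=1}\frac{|\psi(\Gamma p)|}{p^\top Lp},\qquad\Sigma(s)=\Gamma M_s^{-1}\Gamma^\top.$$
Note that $g(t^2P,t^2Y)=t\,g(P,Y)$ for $t>0$. This scaling dilates the ellipsoid by $t$ and preserves $K$. The first assertion below is standard (see, e.g., [3, Proposition 2.7]). The second reduces the problem to dimension $d$.

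**Lemma 1.** *The pair $(P,Y)$ is valid if and only if $L\succ0$ and $g(P,Y)<1$. Whenever $L\succ0$,*
$$g(P,Y)=\sup_{s>0}\sqrt s\,\gamma(\Sigma(s)).\tag{4}$$

**Proof.** At $x=\pm tPp$ with $\|p\|_P=1$, we have
$$\dot V=-t^2p^\top Lp\pm t^3\psi(\Gamma p).$$
This is negative for both signs and all $0<t\le1$ exactly when $|\psi(\Gamma p)|<p^\top Lp$. Compactness gives the first assertion.

The matrix $\Gamma$ maps $\{p:p^\top M_sp\le1\}$ onto $\Sigma(s)^{1/2}\mathbb B$. Hence, with $\mu=p^\top Lp$,
$$\sqrt s\,\gamma(\Sigma(s))=\max_{\|p\|_P=1}\frac{\sqrt s\,|\psi(\Gamma p)|}{((2\mu+s)/3)^{3/2}}.$$
By the arithmetic–geometric mean inequality, $\mu\sqrt s\le((2\mu+s)/3)^{3/2}$, with equality at $s=\mu$. Taking the supremum over $s$ for each $p$ gives (4). ∎

The next lemma shows that one finite list approximates all the functions $\Sigma(\cdot)$ that we shall need, whatever the value of $n$.

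**Lemma 2.** *Let $\bar s\ge2$, $0<\eta\le1/16$, $0<\sigma\le1$ and $\nu=d(d+1)/2$. There is a list of at most*
$$(17/\sigma)^{\nu}\,(3/\eta)^{\nu\lceil\log\bar s\rceil\lceil\log(1/\eta)\rceil}\tag{5}$$
*symmetric $d\times d$ matrix functions on $[1,\bar s]$ with the following property. Let $n$ be arbitrary, let $L\succeq P\succ0$ be $n\times n$, and let $\Gamma\in\mathbb R^{d\times n}$ satisfy $\Gamma^\top\Gamma\preceq3P$. Put $S(s)=\Gamma M_s^{-1}\Gamma^\top+\sigma I$. Then some $\widehat S$ on the list satisfies*
$$S(s)\preceq\widehat S(s)\preceq(1+16\eta)S(s)\qquad(1\le s\le\bar s).\tag{6}$$

**Proof.** By volume comparison, a ball of radius $a$ in a $\nu$-dimensional normed space has a $b$-net of at most $(1+2a/b)^\nu$ points. In the symmetric matrices with the spectral norm, fix a $\sigma/2$-net $\mathcal N_0$ of the ball of radius 4 and an $\eta$-net $\mathcal N$ of the unit ball. Let $k_0=\lceil\log(1/\eta)\rceil$.

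A member of the list is built as follows. Choose $X\in\mathcal N_0$, and set $T=X+\sigma I/2$ and $t=2^{\lceil\log\bar s\rceil}$. Choose $X_0,\dots,X_{k_0-1}\in\mathcal N$ and define, on $[t/2,t]$,
$$\widehat S(s)=T^{1/2}\Big(4\eta I+\sum_{k<k_0}(1-s/t)^kX_k\Big)T^{1/2}.$$
Replace $(T,t)$ by $(\widehat S(t/2),t/2)$, and repeat with new choices from $\mathcal N$ until $t=1$. Discard any sequence of choices for which some $T$ is not positive definite. At a shared endpoint, use either value. The number of choices is at most (5).

We show that the choices can be made so that $S(t)\preceq T\preceq2S(t)$ at each stage. For $s\ge1$ we have $M_s\succeq P$, so $\sigma I\preceq S(s)\preceq4I$. Taking $X$ within $\sigma/2$ of $S(t)$ therefore starts the induction.

For the inductive step, put $y=1-s/t\in[0,1/2]$ and $U=\frac t3M_t^{-1/2}PM_t^{-1/2}$, so that $0\preceq U\preceq I$. Then
$$M_s^{-1}=M_t^{-1/2}(I-yU)^{-1}M_t^{-1/2}.$$
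The geometric series gives $S(s)=\sum_{k\ge0}y^kS_k$, where $S_0=S(t)$ and $0\preceq S_k\preceq S(t)\preceq T$. Choose $X_k$ within $\eta$ of $T^{-1/2}S_kT^{-1/2}$. Then
$$\Big\|T^{-1/2}S(s)T^{-1/2}-\sum_{k<k_0}y^kX_k\Big\|\le2\eta+2^{1-k_0}\le4\eta.$$
Thus $S(s)\preceq\widehat S(s)\preceq S(s)+8\eta T$. Since $T\preceq2S(t)\preceq2S(s)$, this proves (6) on $[t/2,t]$. As $16\eta\le1$, it also gives the induction hypothesis at $t/2$. ∎

## 3 Near-Optimal Stability Analysis and Controller Synthesis for Quadratic-Bilinear Systems

We first establish the synthesis result for linear gains and obtain the analysis result from it. We then allow arbitrary feedback, and finally bound the number of LMIs from below.

### 3.1 Linear State Feedback

Fix $\alpha,R,\rho>0$. The **design set** $\mathcal D$ consists of the pairs with
$$P\succ0,\qquad L\succeq\alpha P,\qquad Z^\top Z\preceq R^2P,\qquad\rho^2EE^\top\preceq P.\tag{7}$$
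These are LMIs, the third after a Schur complement. They require that $V$ decay at rate $\alpha$ for the linearized loop, that $|Cx+Fu|\le R$ on $\mathcal E(P)$, and that $\mathcal E(P)\supseteq\rho E\mathbb B$. Every valid pair satisfies (7) for some $\alpha,R,\rho$. Choose
$$\kappa\ge\max\Big\{2,\ \frac{2\|\phi\|R^2}{\alpha\rho}\Big\}.$$

Replacing $(A,B,C,F,E,\phi)$ by $(A/\alpha,\,B/\alpha,\,C/R,\,F/R,\,\rho E,\,R^2\phi/(\alpha\rho))$ only rescales time. We use these units in the rest of this subsection, so that
$$\alpha=R=\rho=1,\qquad2\|\phi\|\le\kappa.$$

For $0<\delta\le1/2$, let $s_j=e^{j\sqrt\delta}$ for $0\le j\le J=\lfloor\delta^{-1/2}\ln\kappa\rfloor$. A tuple $(\Sigma_0,\dots,\Sigma_J)$ of positive definite $d\times d$ matrices is **admissible** if
$$\sqrt{s_j}\,\gamma(\Sigma_j)\le1+\delta/2\qquad(0\le j\le J).$$
These tuples take the place of the scalar $\varepsilon$ in (3). We can now state the main result.

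**Theorem 1.** *Consider (2) with any homogeneous quadratic $\phi$, and let $\mathcal D$, $\kappa$ and $\delta$ be as above.*

*(a) Let an admissible tuple be given. If $(P,Y)\in\mathcal D$ satisfies the LMI*
$$\begin{bmatrix}\frac13(2L+s_jP)&\Gamma^\top\\\Gamma&\Sigma_j\end{bmatrix}\succeq0\qquad(0\le j\le J),\tag{8}$$
*then $g(P,Y)<1+\delta$. Hence $K=YP^{-1}$ stabilizes the system inside $\mathcal E(P)/(1+\delta)$, with Lyapunov function $V$.*

*(b) There is a list of at most*
$$N=\kappa^{\,c\,d^2\log^2(1/\delta)}$$
*admissible tuples, depending only on $\phi$, $\kappa$ and $\delta$, such that every valid pair in $\mathcal D$ satisfies (8) for some tuple on the list.*

**Proof.** (a) Let $\|p\|_P=1$ and $\mu=p^\top Lp\ge1$. By (7), $|Zp|\le1$ and $|E^\top p|\le1$, so $|\psi(\Gamma p)|\le\kappa$. This settles the case $\mu>\kappa$.

Otherwise choose $j$ such that $s_j=\mu e^\tau$ with $|\tau|\le\sqrt\delta$. By (8), $(\Gamma p)^\top\Sigma_j^{-1}\Gamma p\le(2\mu+s_j)/3$. Therefore
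$$\frac{|\psi(\Gamma p)|}{\mu}\le\frac{\gamma(\Sigma_j)}{\mu}\Big(\frac{2\mu+s_j}3\Big)^{3/2}\le(1+\delta/2)\,e^{f(\tau)},\qquad f(\tau)=\tfrac32\ln\frac{2+e^\tau}{3}-\frac\tau2.$$
We have $f(0)=f'(0)=0$ and $f''=3e^\tau/(2+e^\tau)^2\le3/8$, so $f(\tau)\le3\delta/16$. Also,
$$\ln(1+\delta)-\ln(1+\delta/2)\ge\frac{\delta}{2(1+\delta)}\ge\frac\delta3>\frac{3\delta}{16}.$$
Thus $g(P,Y)<1+\delta$, and $(1+\delta)^{-2}(P,Y)$ is valid by Lemma 1.

(b) Apply Lemma 2 with $\bar s=\kappa$, $\eta=\delta/100$ and $\sigma=\eta^2/(64\kappa^3)$. For each $\widehat S$, form the tuple $\Sigma_j=\widehat S(s_j)$, and keep it if it is admissible. By (5), the logarithm of the number of tuples is $O(d^2\log\kappa\,\log^2(1/\delta))$.

Let $(P,Y)\in\mathcal D$ be valid. Since $\Gamma^\top\Gamma\preceq2P$, some $\widehat S$ satisfies (6). Its tuple has $\Sigma_j\succ\Gamma M_{s_j}^{-1}\Gamma^\top$, so (8) holds by a Schur complement. It remains to show that this tuple is admissible.

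Since $\Sigma(s)\preceq2I$ for $s\ge1$,
$$S(s)^{1/2}\mathbb B\subseteq\Sigma(s)^{1/2}\mathbb B+\sqrt\sigma\,\mathbb B\subseteq2\mathbb B.$$
The quadratic form $z\mapsto w^\top\phi(z)$ has spectral norm at most $|w|\|\phi\|$. Hence $|\nabla\psi|\le\kappa|z|^2+2\kappa|w||z|\le8\kappa$ on $2\mathbb B$. By (4) and validity, for $1\le s\le\kappa$,
$$\sqrt s\,\gamma(S(s))\le\sqrt s\,\gamma(\Sigma(s))+8\kappa^{3/2}\sqrt\sigma\le1+\eta.$$
Finally, (6) gives
$$\sqrt{s_j}\,\gamma(\Sigma_j)\le(1+16\eta)^{3/2}(1+\eta)\le e^{\delta/4}\le1+\delta/3.\qquad∎$$

**Corollary 1.** *Let $\Omega(P)$ be $\operatorname{trace}P$, $(\det P)^{1/n}$ or $\lambda_{\min}(P)$, and let $\Omega^*$ be its supremum over the valid pairs in $\mathcal D$. For each tuple on the list, consider the convex problem*
$$\sup\ \Omega(P)\quad\text{subject to (7) and (8)}.\tag{9}$$
*The largest of these values is at least $\Omega^*$, and every feasible pair becomes valid after division by $(1+\delta)^2$. The resulting objective is thus within a factor $(1+\delta)^2$ of $\Omega^*$. The same holds for ROA estimation of $\dot x=Ax+H(x\otimes x)$.*

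**Proof.** Each $\Omega$ is concave and homogeneous of degree one, so Theorem 1 gives the claim. For ROA estimation, take $B=0$, $F=0$ and $Y=0$. ∎

Convex constraints that survive shrinking may be added to both problems. Examples are the state bound $P\preceq\bar P$ and the input bound $Y^\top Y\preceq\bar u^2P$.

**Remark 1.** If $(P,Y)$ is valid, then so is $(1+\delta)^2(P,Y)$ for small $\delta$. With suitable design bounds, Theorem 1 therefore certifies $\mathcal E(P)$ itself. In particular, it recovers every ellipsoid and gain certified by (3).

**Remark 2.** Building the list does not involve $n$. The gap between $1+\delta/3$ and $1+\delta/2$ allows $\gamma$ to be evaluated on a finite net of the sphere in $\mathbb R^d$. Each problem (9) has only the variables $P$ and $Y$, and (8) consists of $J+1$ blocks of order $n+d$.

The nonlinearity need not have low rank exactly. Write $\phi_i(z)=\sum_{j,k}\Phi_{ijk}z_jz_k$ with $\Phi_{ijk}=\Phi_{ikj}$. Arrange $\Phi$ as a $q\times r^2$ matrix with row index $i$, and as an $r\times qr$ matrix with row index $j$. Let $d_\delta$ be the total number of singular values of these two matrices that exceed $\delta/24$.

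**Corollary 2.** *There are at most $\kappa^{\,c\,d_\delta^2\log^2(1/\delta)}$ subsets of $\mathcal D$, each described by an LMI of the form (8), that cover the valid pairs in $\mathcal D$ and on which $g<1+\delta$. In particular, put $\kappa_F=\max\{2,2\|\Phi\|_F\}$, where $\|\Phi\|_F$ is the Frobenius norm in the normalized units. For fixed $\delta$, at most $2^{O(\kappa_F^4\log\kappa_F)}$ LMIs suffice, whatever $n$, $m$ and $d$ may be.*

**Proof.** We use the truncated multilinear singular value decomposition [18]. Let $U_w$ and $U_z$ have as columns the left singular vectors counted by $d_\delta$, for the two arrangements respectively. Project $w$ by $U_wU_w^\top$ and both copies of $z$ by $U_zU_z^\top$ in $\sum\Phi_{ijk}w_iz_jz_k$, one factor at a time. For $|w|,|z|\le1$, each step changes the sum by at most $\delta/24$. Since $L\succeq P$, the value $g'$ for the projected nonlinearity satisfies $|g-g'|\le\delta/4$ on $\mathcal D$.

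If the projected nonlinearity vanishes, the single set $\mathcal D$ suffices. Otherwise it has the form (2) with data $EU_w$, $U_z^\top C$, $U_z^\top F$ and $\phi'(y)=U_w^\top\phi(U_zy)$. Its dimension is $d_\delta$, its design set contains $\mathcal D$, and $\|\phi'\|\le\|\phi\|$.

Every valid pair in $\mathcal D$ is valid for $\phi'/(1+\delta/4)$. Apply Theorem 1 to this nonlinearity with tolerance $\delta/4$, and intersect the resulting sets with $\mathcal D$. On these sets,
$$g<(1+\delta/4)^2+\delta/4<1+\delta.$$
For the last claim, take $\kappa=\kappa_F$ and note that $d_\delta\le2(24\|\Phi\|_F/\delta)^2$. ∎

### 3.2 Arbitrary State Feedback

Fix $\bar u>0$. We say that $P$ **admits rate $\alpha$** if, for every $x\in\mathcal E(P)$, some $u$ with $|u|\le\bar u\sqrt{V(x)}$ gives $\dot V\le-\alpha V$ in (1). No structure or regularity is assumed for the map $x\mapsto u$.

Fix $\alpha,\rho,R>0$ with $R\ge\bar u\|F\|$, and a permitted loss of rate $\omega>0$. Let $\mathcal D_0$ consist of the matrices $P\succ0$ with
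$$CPC^\top\preceq R^2I,\qquad\rho^2EE^\top\preceq P,\qquad\rho^2BB^\top\preceq P,$$
and now choose
$$\kappa\ge\max\Big\{2,\ \frac{6\|\phi\|R^2}{\omega\rho},\ \frac{9\bar u^2}{\omega^2\rho^2}\Big\}.$$
We use a saturated form of the classical damping feedback [19]:
$$u(x)=\text{the projection of }-\frac{6\bar u^2}{\omega}\ell(x)\text{ onto }\bar u\sqrt{V(x)}\,\mathbb B,\qquad\ell(x)=\big(B+[D_1x\ \cdots\ D_mx]\big)^\top P^{-1}x.\tag{10}$$
This law is locally Lipschitz.

**Theorem 2.** *There are at most $2^{\,c(d+m)^2\log^3\kappa}$ LMIs in $P$, each with $O(\kappa\log\kappa)$ blocks of order at most $n+d+m$, with the following properties.*

*(a) If $P$ solves one of them, then (10) gives $\dot V\le-\alpha V$ on $\mathcal E(P)$.*

*(b) Every $P\in\mathcal D_0$ that admits rate $\alpha+\omega$ solves one of them.*

No shrinking of the ellipsoid is needed here.

**Proof.** Rescale as in Section 3.1, with $\omega/3$ in place of $\alpha$, and measure $u$ in units of $\bar u$. Then $\omega=3$, $\bar u=1$, $\|F\|\le1$ and $2\|\phi\|\le\kappa$. On $\mathcal D_0$ we have $CPC^\top\preceq I$, $EE^\top\preceq P$ and $BB^\top\preceq\kappa P$. In this proof, redefine
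$$L=BB^\top-AP-PA^\top-(\alpha+1)P,\qquad\Gamma p=(CPp,\ E^\top p,\ \kappa^{-1/2}B^\top p).$$
If $\|p\|_P\le1$, then $\Gamma p$ lies in $\Xi=\{(z,w,b):|z|,|w|,|b|\le1\}$. In particular, $\Gamma^\top\Gamma\preceq3P$.

At $x=tPp$ and $u=tv$,
$$t^{-2}\dot V=-p^\top Lp-(\alpha+1)\|p\|_P^2+h(\Gamma p,t,v),\tag{11}$$
where $h(z,w,b,t,v)=\kappa|b|^2+2\sqrt\kappa\,b^\top v+2t\,w^\top\phi(z+Fv)$. Define
$$\bar h(\xi)=\sup_{0<t\le1}\ \min_{|v|\le1}h(\xi,t,v).$$
On $\Xi$ we have $h\le7\kappa$, and the gradients of $h$ in $z$, $w$ and $b$ each have norm at most $4\kappa$. So $\bar h\le7\kappa$ on $\Xi$, and $\bar h$ is $7\kappa$-Lipschitz there.

Let $\eta=1/(1440\kappa)$, $\sigma=\eta^2/\kappa$ and $s_j=(1+\eta)^j$ for $0\le j\le J$, where $\bar s=s_J$ is the first such value that is at least $\kappa/\eta$. Take the list of Lemma 2 in dimension $d+m$. Keep a positive definite tuple $\Sigma_j=\widehat S(s_j)$ if, for all $\xi\in\Xi$ and $\mu\ge1$,
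$$\xi^\top\Sigma_j^{-1}\xi\le\frac{2\mu+s_j}{3}\ \text{ for all }j\quad\Longrightarrow\quad\bar h(\xi)\le\mu+\tfrac34.\tag{12}$$
This test does not involve $n$. The LMI for a retained tuple consists of $P\in\mathcal D_0$, $L\succeq P$ and (8). The stated counts follow from (5) and the definition of $J$.

(a) Let $\|p\|_P=1$. By (8), $\xi=\Gamma p$ and $\mu=p^\top Lp$ satisfy the premise of (12). By (11), the minimum of $\dot V$ over $|u|\le\sqrt V$ is therefore at most $-(\alpha+\frac14)V$ on $\mathcal E(P)$.

The input enters $\dot V$ through $2\ell^\top u$, whose minimum is $-2\sqrt V|\ell|$. In the present units, (10) projects $-2\ell$ onto $\sqrt V\,\mathbb B$. It attains this minimum if $2|\ell|\ge\sqrt V$. Otherwise it gives $-4|\ell|^2\le-2\sqrt V|\ell|+V/4$. In both cases $\dot V\le-\alpha V$.

(b) Let $P\in\mathcal D_0$ admit rate $\alpha+3$. Letting $t\to0$ in the decay inequality at $x=tPp$ gives
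$$p^\top(AP+PA^\top)p\le-(\alpha+3)\|p\|_P^2+2|B^\top p|\,\|p\|_P\le-(\alpha+2)\|p\|_P^2+|B^\top p|^2.$$
Thus $L\succeq P$. Moreover, (11) gives
$$\bar h(\Gamma p)\le p^\top Lp\qquad\text{whenever }\|p\|_P\le1.\tag{13}$$
Choose $\widehat S$ satisfying (6). Then (8) holds, and we must verify (12).

Suppose the premise of (12) holds. We may assume $\mu\le7\kappa$. Since $S$ is nonincreasing and $s_j/s_{j-1}=1+\eta$, (6) gives
$$\xi^\top S(s)^{-1}\xi\le(1+18\eta)\frac{2\mu+s}{3}\qquad(1\le s\le\bar s).$$
The left side equals $\min_p\{p^\top M_sp+|\xi-\Gamma p|^2/\sigma\}$. The expression in braces is convex and coercive in $p$, and both it and the right side are affine in $s$. By the minimax theorem, a single $p$ satisfies
$$p^\top M_sp+|\xi-\Gamma p|^2/\sigma\le(1+18\eta)\frac{2\mu+s}{3}\qquad\text{for all }s\in[1,\bar s].$$
Taking $s=1$ gives
$$p^\top Lp\le(1+18\eta)(\mu+\tfrac12),\qquad|\xi-\Gamma p|\le\sqrt{10\kappa\sigma}\le4\eta.$$
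Taking $s=\bar s$ gives $\|p\|_P^2\le(1+18\eta)(1+14\eta)\le(1+16\eta)^2$.

Let $p'=p/(1+16\eta)$. Then $\|p'\|_P\le1$ and $|\xi-\Gamma p'|\le4\eta+16\sqrt3\,\eta\le32\eta$. By (13) and the Lipschitz bound,
$$\bar h(\xi)\le(1+18\eta)(\mu+\tfrac12)+224\kappa\eta\le\mu+\tfrac12+360\kappa\eta=\mu+\tfrac34.\qquad∎$$

### 3.3 Lower Bounds

Return to the design set (7), in the original units. For $\theta\ge1$, a **$\theta$-cover** is a family of convex sets of pairs $(P,Y)$ with two properties:

- the sets cover the valid pairs in $\mathcal D$;
- every pair in every set becomes valid after division by $\theta^2$.

Theorem 1 provides a $(1+\delta)$-cover. Projections of LMIs with any number of auxiliary variables are convex, so they are allowed as members.

**Theorem 3.** *(a) Let $d\ge5$ be odd, $\theta\ge1$ and $\kappa\ge(12\theta)^4$. There are a quadratic system and a design set with these values of $d$ and $\kappa$ for which every $\theta$-cover has at least $\kappa^{(d-1)(d-3)/32}$ members.*

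*(b) Given a quadratic system and a diagonal $\bar P\succ0$, it is NP-hard to approximate within any constant factor the supremum of $\operatorname{trace}P$ over valid $P\preceq\bar P$. This remains true within a design set whose $\kappa$ is polynomial in $n$.*

**Proof.** (a) Let $d=2k+1$, $z=(z_1,z_2)\in\mathbb R^k\times\mathbb R^k$ and
$$\dot z=-z,\qquad\dot y=-y+z_1^\top z_2.$$
Here $L=2P$ and $\|\phi\|=1/2$. Take $\alpha=2$, $\rho=1$ and $R=\sqrt{2\kappa}$. For skew-symmetric $W$ with $\|W\|\le R-1$, let
$$G_W=\begin{bmatrix}I&0\\W&I\end{bmatrix},\qquad P_W=\operatorname{diag}(G_WG_W^\top,1).$$
Since $\|G_W\|\le R$, we have $P_W\in\mathcal D$. The map $G_W$ preserves $z_1^\top z_2$, so $g(P_W)=g(I)\le1/2$, and $P_W$ is valid.

Let $P=(P_W+P_{W'})/2$, and let $a,a'\in\mathbb R^k$ be unit vectors. The point
$$z=\tfrac12(a+a',\ Wa+W'a'),\qquad y=1$$
has $V\le2$ and $z_1^\top z_2=\frac14a'^\top(W-W')a$. Consequently,
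$$g(P)\ge\frac{\|W-W'\|}{4\cdot2^{3/2}}\ge\frac{\|W-W'\|}{12}.$$
No member of a $\theta$-cover can therefore contain both $P_W$ and $P_{W'}$ when $\|W-W'\|\ge12\theta$.

By volume comparison, there are at least $((R-1)/(12\theta))^{k(k-1)/2}$ such matrices $W$ with this pairwise separation. Finally, $(R-1)/(12\theta)\ge\sqrt\kappa/(12\theta)\ge\kappa^{1/4}$.

(b) Take a graph with $k$ vertices and independence number $\iota$. Introduce a state $z_i$ for each vertex and a state $y_e$ for each edge $e=\{i,j\}$, with
$$\dot z_i=-z_i,\qquad\dot y_e=-y_e+\phi_e(z),\qquad\phi_e(z)=16k\,z_iz_j.$$
Let $\bar P=\operatorname{diag}(I,k^{-2}I)$ and $Q=P^{-1}$. Validity means that $\chi(x)=2x^\top Q\,(0,\phi(z))$ satisfies $|\chi|<2$ on $\mathcal E(P)$.

Take a diagonal $P$ with entries 1 on a maximum independent set, $(16k^4)^{-2}$ on the other vertices, and $k^{-2}$ on the edges. Then $|\chi|\le1$ on $\mathcal E(P)$, so the supremum is at least $\iota$. This $P$ satisfies (7) with $\alpha=2$, $R=1$ and $\rho=1/k$, for which $\kappa$ is polynomial in $k$.

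Conversely, let $P\preceq\bar P$ be valid. Take $x\in\mathcal E(P)$ with vertex part $z$, and any $v$ with $v^\top Q_{yy}v\le1$. Both points $x_\pm=\frac12(x\pm(0,v))$ lie in $\mathcal E(P)$, so
$$\tfrac12v^\top Q_{yy}\phi(z)=\chi(x_+)-\chi(x_-)<4.$$
Maximizing over $v$ and using $Q_{yy}\succeq I$ gives $|\phi(z)|<8$. Thus $|z_iz_j|<1/(2k)$ on $\mathcal E(P)$ for every edge.

The maximum of $|z_iz_j|$ on $\mathcal E(P)$ is $\frac12(\sqrt{P_{ii}P_{jj}}+|P_{ij}|)$. Hence the vertices with $P_{ii}\ge1/k$ form an independent set, and $\operatorname{trace}P\le\iota+2$. The supremum therefore lies in $[\iota,3\iota]$. The claim follows because approximating $\iota$ within $k^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [20]. ∎

**Remark 3.** For fixed $\delta$, large $\kappa$ and odd $d\ge5$, Theorems 1 and 3(a) show that the worst-case size of the smallest $(1+\delta)$-cover is $\kappa^{\Theta(d^2)}$. The system in Theorem 3(a) has $\kappa_F=\kappa\sqrt{2k}$. Holding $\kappa$ fixed and letting $k$ grow shows that the power $\kappa_F^4$ in Corollary 2 is also necessary.

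## 4 Illustrative Examples

In each example we verify one valid pair by hand. Corollary 1 then bounds the outcome of (9) from below. The values are guarantees, not results of a numerical run.

### 4.1 Local Stability Analysis: Two-State Quadratic System from [4]

Consider
$$\dot x=\begin{bmatrix}-50&-16\\13&-9\end{bmatrix}x+\begin{bmatrix}13.8\\5.5\end{bmatrix}x_1x_2.$$
The largest trace reported in [12] is $8.3347$ for condition (3) and $10.604$ for the ellipsoid of [4]. The quadratic constraints of [9] certify a disc of radius $3.5224$.

The matrix $P=16I$ is valid if, for all $x\ne0$,
$$4\,|x_1x_2(13.8x_1+5.5x_2)|<(50x_1^2+3x_1x_2+9x_2^2)\,|x|.$$
This is clear when $x_2=0$. Otherwise take $x=(\pm a,1)$ with $a\ge0$, and use $|x|\ge0.6a+0.8$. For the plus sign, the right side exceeds the left by at least
$$(30a+21.4)(a-0.58)^2+0.532a+0.00104>0.$$
For the minus sign, the excess is at least the smaller of
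$$a(30a^2-17a+25)+7.2\qquad\text{and}\qquad30a^3+(93.4a^2-19a+7.2).$$
Both are positive, because the quadratics in parentheses have negative discriminants.

This $P$ satisfies (7) with $\alpha=17$, $R=4$ and $\rho=1/4$, so we may take $d=3$ and $\kappa=4$. With $\delta=0.1$, maximizing the trace yields a valid ellipsoid of trace at least $26.4$. Maximizing $\lambda_{\min}$ yields one that contains a disc of radius $3.63$. These guarantees tend to $32$ and $4$ as $\delta\to0$.

### 4.2 Stabilizing Controller Synthesis: A Two-State System with an Unbounded Gap

Consider
$$\dot x_1=x_1+x_2^2+u,\qquad\dot x_2=-x_2-x_1x_2.$$
The $(2,2)$ entry of (3) implies
$$2P_{22}>\frac\varepsilon4\operatorname{trace}P+\frac{P_{22}^2}{\varepsilon}\ge P_{22}\sqrt{\operatorname{trace}P}.$$
Thus (3) forces $\operatorname{trace}P<4$ for every $\varepsilon$ and every gain.

On the other hand, $u=-2x_1$ and $P=t^2I$ give $\dot V=-2V$ for every $t$. For $t\ge2$, take $C=E=I$, $F=0$, $\alpha=2$ and $R=\rho=t$, so that $d=4$ and $\kappa=t$. Corollary 1 yields a valid ellipsoid of trace at least $2t^2/(1+\delta)^2$. For fixed $\delta$, the number of LMIs is polynomial in $t$.

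## 5 Conclusions

Within prescribed design bounds, all linear gains and quadratic certificates for a QB system are covered, up to a dilation factor $1+\delta$, by finitely many LMIs. Their number is governed by the design bounds and the numerical rank of the nonlinearity, with no further dependence on the number of states. For fixed accuracy and large $\kappa$, its worst-case exponent is optimal up to a constant factor among convex covers in $(P,Y)$. The same reduction handles arbitrary feedback under an input bound, at a prescribed loss in decay rate. A practical method would need to search the lists adaptively, for example by branch and bound, and we leave this open.
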